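\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\hr}{\mathcal H}
\newcommand{\kr}{\mathcal K}
\newcommand{\cn}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\fri}{\mathfrak I}
\newcommand{\fP}{\mathfrak P}
\newcommand{\A}{\mathcal A}
\newcommand{\W}{\mathbb W}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cc}{\mathbb C}
\newcommand{\nn}{\mathbb N}
\newcommand{\bS}{\mathbf S}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\Reg}{\mathsf R}
\newcommand{\eps}{\varepsilon}
\newcommand{\eins}{\mathbf 1}
\newcommand{\rand}{\mathrm{random}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sim}{Sim}
\DeclareMathOperator{\val}{val}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
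\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Limits of Correlation as a Substitute for Common Randomness on Arbitrarily Varying Quantum Channels with Two Senders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boche and N\"otzel showed that on a finite arbitrarily varying quantum channel any correlated source does the work of common randomness. We show that this fails for two senders who cannot talk to each other. Our channels are finite. Our sources are classical, finite and i.i.d., and the receiver's share is correlated with that of each sender.

For classical-quantum channels we express the correlation-assisted capacity region, under the average error criterion, through the distributions that the senders can simulate without communication. One source is at least as good as another on all such channels exactly if it can simulate the other. It is as good as common randomness on all of them exactly if the senders' shares have a nonconstant common function. With at most $K$ channel states, the worst-case fraction of the random code region that is retained is $K^{1-\kappa-o(1)}$, where $\kappa$ is a hypercontractivity exponent of the source. For uniform bits with correlation $\rho\in(0,1)$ this is $K^{-(1-\rho)/(1+\rho)-o(1)}$.

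We then let one sender transmit entanglement with the help of the other. For every source without a nonconstant common function and every $\eps>0$ there is a channel on which common randomness gives at least $1-\eps$ qubits per use, the source at most $\eps$, and deterministic codes zero. A positive entanglement transmission capacity does stay positive whenever the senders' shares are correlated.
\end{abstract}

\section{Introduction and Historical Remarks}

In an arbitrarily varying quantum channel (AVQC), a jammer picks one member of a known finite family of channels for each channel use. He knows the code, but neither the message nor the outcomes of any random experiment of the legitimate parties. Randomness shared by these parties can therefore protect the transmission. If the inputs are classical, the model is called an AVcqC.

Boche and N\"otzel \cite{bn} asked how weak the shared resource may be. They showed that common randomness cannot be extracted locally from a source of full support. They also showed, extending a classical theorem of Ahlswede and Cai \cite{ac97}, that this costs no rate: any correlated source, sampled arbitrarily rarely, achieves the random code capacities for messages and for entanglement. The reason is that the source lets the sender get a short key through to the receiver. Their introduction raises the question of what correlation can do for a whole network.

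We study a network with two senders and one receiver. Each sender can still pass a key to the receiver, but neither can pass one to the other. The following channel shows why this matters. The senders choose $u,v\in\{1,\dots,K\}$, the jammer chooses $s\in\{1,\dots,K\}$, and a large packet of data is delivered only if $u=v=s$. With common randomness the senders succeed with probability $1/K$. Without any shared resource the jammer holds them to $1/K^2$. They have to agree on a value that he cannot predict, so the obstruction to extracting common randomness now limits the rate.

We compare three classes of codes. Local randomness is free in all of them.

\medskip\noindent\textbf{1) Deterministic codes.} Nothing is shared.

\medskip\noindent\textbf{2) Correlated codes.} The two senders and the receiver see the components $X$, $Y$ and $Z$ of an i.i.d.\ source, once per $r$ channel uses. For the direct parts we assume that $Z$ is correlated with $X$ and with $Y$.

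\medskip\noindent\textbf{3) Random codes.} All three see the same random variable, whose distribution they may choose.

\medskip
We now describe the results and the earlier work closest to each.

\medskip
First, we determine the capacity region of a two-sender AVcqC with correlated codes. It does not depend on $r$. It depends on the source only through the set of distributions that the senders can simulate non-interactively, in the sense of \cite{witsenhausen,ka}. For classical channels the two ends of this scale are known. Jahn \cite{jahn} treated senders who share independent keys with the receiver. Pereg and Steinberg \cite{ps} treated randomness shared by all three, and explained that the two formulas differ in whether the jammer sees the time-sharing variable. Ahlswede and Cai \cite{ac99} gave a criterion for the region to have an interior point when only the senders observe a correlated source. Two-sender AVcqCs without a source were studied by Dasgupta, Warsi and Hayashi \cite{dwh}.

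\medskip
Second, one source gives at least the region of another on every two-sender AVcqC if and only if the senders can use it to simulate the other. For one sender all correlated sources are equivalent. For two senders, only those that simulate each other are. The closest earlier result points in the opposite direction: Wiese and Boche \cite{wb} proved that arbitrarily weak correlation replaces common randomness on classical multiple-access channels whose encoders may confer. Our result shows that the conference cannot be dropped.

\medskip
Third, we find the worst-case loss over all two-sender AVcqCs with at most $K$ states up to a factor $8$, and its exponent in $K$ exactly. The quantity that governs it is a variant of the collision and agreement complexities of Bavarian, Gavinsky and Ito \cite{bgi}. They used these to measure the cost of imperfect randomness in simultaneous message protocols, and related them to hypercontractivity \cite{ag}. Estimates of this kind also appear in \cite{bm,yac}, and we claim no novelty for the one we need (Lemma \ref{lem:hyper}). The new statement is that this quantity is both an upper and a lower bound on the worst-case capacity ratio.

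\medskip
Fourth, we turn to entanglement, sent by one sender with the help of the other. For one sender it was conjectured in \cite{abbn} that shared randomness never increases the capacity, and this conjecture motivated \cite{bn}. Its two-sender analogue is false. If $X$ and $Y$ are correlated but have no nonconstant common function, there is a channel on which the three classes of codes have capacity zero, positive but almost zero, and at least almost one qubit. We also prove that, for correlated $X$ and $Y$, the correlated capacity is positive whenever the random code capacity is.

\medskip
Sections \ref{sec:notation} and \ref{sec:definitions} contain notation, definitions and the results we quote. The theorems are stated in Section \ref{sec:results} and proved, in that order, in Sections \ref{sec:region} to \ref{sec:entanglement}.

\section{Notation}\label{sec:notation}

Alphabets are finite, Hilbert spaces are finite-dimensional, and logarithms are binary. We write $[N]=\{1,\dots,N\}$, $\fP(\mathbf A)$ for the distributions on $\mathbf A$, $\mathcal S(\hr)$ for the states on $\hr$, and $\mathcal C(\hr,\kr)$ for the channels from $\hr$ to $\kr$. For a family $\{W_s\}_{s\in\bS}$ of channels and $q\in\fP(\bS^l)$ we put $W_{s^l}=\bigotimes_iW_{s_i}$ and $W_q=\sum_{s^l}q(s^l)W_{s^l}$. The output system is called $O$. The symbols $H$, $I$ and $D$ denote entropy, mutual information and relative entropy. If $T$ is classical, then for all systems $E,F$
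\begin{equation}\label{eq:classical}
I(E;T|F)\le H(T).
\end{equation}
For a state $\omega$ and a projector $\Pi$, the gentle measurement lemma states that
\begin{equation}\label{eq:gentle}
\|\omega-\Pi\omega\Pi\|_1\le2\sqrt{\tr(\eins-\Pi)\omega}.
\end{equation}
For $\omega\ge0$ and projectors $\Pi_1,\dots,\Pi_N$, Gao's union bound \cite{gao} states that
\begin{equation}\label{eq:gao}
\tr\omega-\tr(\Pi_N\cdots\Pi_1\,\omega\,\Pi_1\cdots\Pi_N)\le4\sum_i\tr(\eins-\Pi_i)\omega .
\end{equation}

Let $\mathcal M$ be a channel with input $\cc^k$, applied to a state that is maximally entangled with a reference $R$. We write $I_c(\mathcal M)=-H(R|O)$. If the output space is $\cc^k$, we write $F_e(\mathcal M)$ for the overlap of the resulting state with the initial one. For every decoder $\mathcal R$ with output $\cc^k$,
\begin{equation}\label{eq:fano}
I_c(\mathcal M)\ge\bigl(2F_e(\mathcal R\circ\mathcal M)-1\bigr)\log k-1 .
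\end{equation}
Indeed, neither decoding nor twirling increases $-H(R|O)$, and an isotropic state of overlap $F$ has entropy at most $1+2(1-F)\log k$. This argument applies to any state of $RO$, and we use (\ref{eq:fano}) in that generality.

\section{Definitions}\label{sec:definitions}

\begin{definition}
A \emph{source} is a triple $(X,Y,Z)$ of finite random variables. We write $p$ for the distribution of $(X,Y)$ and delete letters of probability zero. The source is \emph{admissible} if $I(X;Z)>0$ and $I(Y;Z)>0$. We call $p$ \emph{decomposable} if $f(X)=g(Y)$ almost surely for some nonconstant $f,g$. Equivalently, the bipartite graph with edge set $\{(x,y):p(x,y)>0\}$ is disconnected.

The set $\Sim(p)$ consists of the distributions of all pairs $(U,V)$ such that, for some $n$, $U$ is computed from $X^n$ and $V$ from $Y^n$, using independent local randomness. The set of limits of such distributions on fixed alphabets is $\overline{\Sim}(p)$.
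\end{definition}

By \cite{witsenhausen}, the decomposable $p$ are those with $CR(p)>0$ in the notation of \cite{bn}. Call the distribution of $(U,V)$ \emph{diagonal} if $U=V$ almost surely. If $p$ is decomposable, both senders know the same nonconstant i.i.d.\ sequence, so $\overline{\Sim}(p)$ contains every diagonal distribution.

A code of block length $l$ uses a \emph{resource} $(\Gamma_1,\Gamma_2,\Gamma_3)$, whose components go to the first sender, the second sender and the receiver. For deterministic codes the resource is constant. For correlated codes it is $(X^n,Y^n,Z^n)$ with $n=\lfloor l/r\rfloor$. For random codes, $\Gamma_1=\Gamma_2=\Gamma_3$ is any finite random variable.

\begin{definition}
A \emph{two-sender AVcqC} is a finite family $\W=\{W_s\}_{s\in\bS}$ of maps $\mathbf A\times\mathbf B\to\mathcal S(\kr)$. In a code, sender $i$ maps a message from $[M_i]$ and $\Gamma_i$ to a word of length $l$, possibly at random. The receiver measures a POVM that depends on $\Gamma_3$. The error is the probability of a wrong message pair, averaged over independent uniform messages and the resource, and then maximized over $s^l$.

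A pair $(R_1,R_2)\ge0$ is achievable if there are codes with error tending to zero and $\liminf_l\frac1l\log M_i\ge R_i$. The closures of the sets of achievable pairs are $\overline C(\W,r,(X,Y,Z))$ and $\overline C_\rand(\W)$.
\end{definition}

\begin{definition}
A \emph{two-sender AVQC} is a finite family $\fri=\{\cn_s\}_{s\in\bS}\subset\mathcal C(\hr_1\otimes\hr_2,\kr)$. An entanglement transmission code consists of encoders $\cP_{\gamma_1}\in\mathcal C(\cc^k,\hr_1^{\otimes l})$, states $\xi_{\gamma_2}\in\mathcal S(\hr_2^{\otimes l})$ and decoders $\mathcal R_{\gamma_3}\in\mathcal C(\kr^{\otimes l},\cc^k)$. Its fidelity is
\[
\min_{s^l}\ \E\,F_e\bigl(\mathcal R_{\Gamma_3}\circ\cn_{s^l}(\cP_{\Gamma_1}(\cdot)\otimes\xi_{\Gamma_2})\bigr).
\]
The suprema of $\liminf_l\frac1l\log k$ over sequences of codes with fidelity tending to one are $\A_{\det}(\fri)$, $\A(\fri,r,(X,Y,Z))$ and $\A_\rand(\fri)$.
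\end{definition}

Here the second sender only helps. Upper bounds on these capacities also bound the first sender's rate when the second transmits data of his own.

\begin{definition}\label{def:region}
A \emph{strategy} $\sigma=(\nu,P,Q)$ for $\W$ consists of $\nu\in\fP(\bU\times\bV)$ and conditional distributions $P(a|u)$ and $Q(b|v)$. Let $T=(U,V)$, let $(T,A,B)$ have distribution $\nu(u,v)P(a|u)Q(b|v)$, and let $O$ be in the state $W_q(A,B)$. With minima over $q\in\fP(\bS)$, put
\[
I_1(\sigma)=\min_qI(A;O|BT),\quad I_2(\sigma)=\min_qI(B;O|AT),\quad I_3(\sigma)=\min_qI(AB;O|T).
\]
The region $\Reg(\W,p)$ is the closure of the set of $(R_1,R_2)\ge0$ that satisfy
\begin{equation}\label{eq:region}
R_1\le\frac1m\sum_{j=1}^mI_1(\sigma_j),\quad R_2\le\frac1m\sum_{j=1}^mI_2(\sigma_j),\quad R_1+R_2\le\frac1m\sum_{j=1}^mI_3(\sigma_j)
\end{equation}
for some finite list of strategies $\sigma_j=(\nu_j,P_j,Q_j)$ with $\nu_j\in\Sim(p)$. The region $\Reg_\rand(\W)$ is defined in the same way with diagonal $\nu_j$.
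\end{definition}

Both regions are convex. Giving $T$ to both senders shows that $\Reg(\W,p)\subset\Reg_\rand(\W)$. For fixed $q$ the three informations are linear in $\nu$, with coefficients in $[0,\log\dim\kr]$. Hence $\Sim(p)$ may be replaced by $\overline{\Sim}(p)$ in the definition.

\begin{definition}\label{def:kappa}
Let $\lambda_K(p)$ be the largest $\lambda$ such that $\lambda\cdot\Reg_\rand(\W)\subset\Reg(\W,p)$ for all two-sender AVcqCs with $|\bS|\le K$. Put
\[
\gamma_K(p)=\sup\Bigl\{\min_{s\in[K]}\nu(s,s):\ \nu\in\Sim(p)\cap\fP([K]\times[K])\Bigr\}.
\]
Let $\kappa(p)$ be the maximum of $\alpha+\beta$ over all $\alpha,\beta\in[0,1]$ such that
\begin{equation}\label{eq:ribbon}
\alpha D(\mu_X\|p_X)+\beta D(\mu_Y\|p_Y)\le D(\mu\|p)\qquad\text{for all distributions }\mu\ll p .
\end{equation}
Finally, let $\hat p$ be the distribution of $(Y,Y')$, where $Y'$ is a conditionally independent copy of $Y$ given $X$.
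\end{definition}

All our examples have the following form.

\begin{definition}
A \emph{gate} is a family $w=\{w_s\}_{s\in\bS}$ of functions $\bU\times\bV\to[0,1]$. For $d\ge2$ it defines two channels.

In the classical channel $\W^{w,d}$ the inputs are $(u,i)\in\bU\times[d]$ and $(v,j)\in\bV\times[d]$. The output is $(i,j)$ with probability $w_s(u,v)$, and an erasure symbol otherwise.

In the quantum channel $\fri^{w,d}$ the input spaces are $\cc^{\bU}\otimes\cc^d$ and $\cc^{\bV}$. The channel measures $u$ and $v$ in the standard bases. It delivers the system $\cc^d$ with probability $w_s(u,v)$, and an orthogonal erasure state otherwise.

In both cases we call $u$ and $v$ the \emph{controls}.
\end{definition}

We use two single-sender coding theorems. In both, sender and receiver obtain one sample of $(X,Z)$ per channel use, and $I(X;Z)>0$.

\begin{fact}[\cite{ab,bbjn} and {\cite[Corollary 1]{bn}}]\label{fact:cq}
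On a finite single-sender AVcqC, correlated codes have message transmission capacity $\max_P\min_{q\in\fP(\bS)}I(A;O)$.
\end{fact}

\begin{fact}[\cite{abbn} and {\cite[Theorem 3]{bn}}]\label{fact:q}
On a finite single-sender AVQC $\{\mathcal M_s\}_{s\in\bS}$, correlated codes have entanglement transmission capacity at least $\min_{q\in\fP(\bS)}I_c(\mathcal M_q)$.
\end{fact}

\section{Main Results}\label{sec:results}

We begin with the coding theorem.

\begin{theorem}\label{thm:region}
For every two-sender AVcqC $\W$, every admissible source and every $r\in\nn$,
\[
\overline C(\W,r,(X,Y,Z))=\Reg(\W,p),\qquad \overline C_\rand(\W)=\Reg_\rand(\W).
\]
For a source that is not admissible, such as one with constant $Z$, the first equality holds whenever its left side has an interior point. No pair outside $\Reg(\W,p)$ is achievable even if the number of samples is unlimited and the receiver sees all three components.
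\end{theorem}

These regions determine the source up to mutual simulation.

\begin{theorem}\label{thm:order}
For bipartite distributions $p$ and $p'$ the following are equivalent.
\begin{enumerate}
\item $p'\in\overline{\Sim}(p)$.
\item $\Reg(\W,p')\subset\Reg(\W,p)$ for every two-sender AVcqC $\W$.
\item The same inclusion holds for every classical gate channel $\W^{w,d}$.
\end{enumerate}
\end{theorem}

The next theorem says how much of the random code region a source can guarantee.

\begin{theorem}\label{thm:price}
For every $p$ and $K\ge2$,
\[
\tfrac18K\gamma_K(p)\le\lambda_K(p)\le K\gamma_K(p)\le K^{1-\kappa(p)},
\]
and the upper bound already follows from classical channels. For fixed $p$ and $K\to\infty$,
\[
\lambda_K(p)=K^{1-\kappa(p)-o(1)} .
\]
If $p$ is decomposable then $\kappa(p)=1$, and otherwise $\kappa(p)>1$.
\end{theorem}

For entanglement, the following part of Theorem 3 of \cite{bn} carries over.

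\begin{theorem}\label{thm:survives}
Let $\fri$ be a two-sender AVQC, let $I(X;Z)>0$, and let $r\in\nn$.
\begin{enumerate}
\item If $p$ is decomposable, then $\A(\fri,r,(X,Y,Z))=\A_\rand(\fri)$.
\item If $I(X;Y)>0$ and $\A_\rand(\fri)>0$, then $\A(\fri,r,(X,Y,Z))>0$.
\end{enumerate}
\end{theorem}

For an indecomposable source, no fixed fraction of $\A_\rand$ can be guaranteed.

\begin{theorem}\label{thm:examples}
Let $p$ be indecomposable. Then $\kappa(\hat p)>1$, and the following hold.
\begin{enumerate}
\item For every $\eps>0$ there is a two-sender AVQC $\fri$, with three-dimensional output, such that
\[
\A_{\det}(\fri)=0,\qquad\A(\fri,r,(X,Y,Z))\le\eps,\qquad\A_\rand(\fri)\ge1-\eps .
\]
\item For all $K,d\ge2$ there is a two-sender AVQC $\fri$ with $K$ states, not depending on $p$, such that
\[
\A_{\det}(\fri)=0,\qquad\A(\fri,r,(X,Y,Z))\le K^{-\kappa(\hat p)}\log d,\qquad\A_\rand(\fri)\ge K^{-1}\log d .
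\]
\end{enumerate}
The upper bounds hold for every $Z$ and $r$, and also for an unlimited number of samples.
\end{theorem}

\begin{corollary}
For an admissible source and $r\in\nn$ the following are equivalent.
\begin{enumerate}
\item $p$ is decomposable.
\item $\overline C(\W,r,(X,Y,Z))=\overline C_\rand(\W)$ for every two-sender AVcqC.
\item $\A(\fri,r,(X,Y,Z))=\A_\rand(\fri)$ for every two-sender AVQC.
\end{enumerate}
If $p$ is indecomposable, both equalities fail on channels with two states.
\end{corollary}

\begin{proof}
If $p$ is decomposable, then $\overline{\Sim}(p)$ contains the diagonal distributions, and Theorems \ref{thm:region} and \ref{thm:survives} give the equalities. Otherwise use Theorem \ref{thm:region}, and take $K=2$ in Theorems \ref{thm:price} and \ref{thm:examples}.
\end{proof}

\begin{remark}
Let $X,Y$ be uniform signs with $\E XY=\rho\in(0,1)$. Condition (\ref{eq:ribbon}) is the entropic form of hypercontractivity \cite{nair}. By Bonami's theorem \cite{bonami} it holds exactly if $(1-\alpha)(1-\beta)\ge\rho^2\alpha\beta$. Thus $\kappa(p)=2/(1+\rho)$ and $\kappa(\hat p)=2/(1+\rho^2)$. Every AVcqC with $K$ states retains a fraction $K^{-(1-\rho)/(1+\rho)-o(1)}$ of its region. The channel in the second part of Theorem \ref{thm:examples} retains at most $K^{-(1-\rho^2)/(1+\rho^2)}$ of its capacity, which is polynomially less. So the lower bound of Theorem \ref{thm:price} does not extend to entanglement transmission.
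\end{remark}

\section{Impact of Correlation on Message Transmission with Two Senders}\label{sec:region}

The usual robustification of a code applies one secret permutation to both inputs. Our senders cannot agree on such a permutation. We therefore start with a code that needs only separate keys.

\begin{lemma}\label{lem:keys}
Let $\W$ be a two-sender AVcqC, and let $A\sim P$ and $B\sim Q$ be independent. Suppose that $R_1,R_2\ge0$ satisfy
\[
R_1\le I(A;O|B),\qquad R_2\le I(B;O|A),\qquad R_1+R_2\le I(AB;O)
\]
for every $q\in\fP(\bS)$, and let $\eps>0$. Then there are codes with $M_i=\lceil2^{l(R_i-\eps)}\rceil$ and error tending to zero whose resource consists of two independent uniform keys in $[l^2]$. Key $i$ is known to sender $i$ and the receiver.
\end{lemma}

The classical case is due to Jahn \cite{jahn}. The operators $G_q$ below are those of the simultaneous decoder in \cite{fhssw}. Passing from a sum of tests to a spectral projector is a device from compound channel coding \cite{bb}. We apply the tests in order of increasing entropy, as a classical minimum entropy decoder would.

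\begin{proof}
All codewords are drawn independently, from $P^{\otimes l}$ and $Q^{\otimes l}$. Put $\delta=l^{-1/3}$ and $N=(l+1)^{|\bS|}$. In this proof $q$ and $q'$ are types of sequences in $\bS^l$, so they take at most $N$ values. All terms $o(1)$ are uniform in $s^l$.

\emph{Typical projectors.} For $J\in\{\emptyset,A,B,AB\}$, let $W_q^J(a,b)$ be the average of $W_q(a,b)$ over the inputs not named in $J$. Let $h_q^J=H(O|J)$ be its mean entropy. For words $\ba,\bb$ put $\tau_q^J=\bigotimes_iW_q^J(a_i,b_i)$. Let $\Pi_q^J$ project onto the eigenvectors of $\tau_q^J$ with eigenvalues in $[2^{-l(h_q^J+\delta)},2^{-l(h_q^J-\delta)}]$.

Let $s^l$ have type $q$, and put $\omega=W_{s^l}(\ba,\bb)$. We claim that
\begin{equation}\label{eq:typical}
\E\tr(\eins-\Pi_q^J)\omega=O(l^{-1/3}).
\end{equation}
Measure the $i$-th output in an eigenbasis of $W_q^J(a_i,b_i)$, and let $\zeta_i$ be minus the logarithm of the eigenvalue found. The $\zeta_i$ are independent. The average of their distributions is the distribution obtained by measuring $W_q^J(A,B)$ itself. Hence $\sum_i\E\zeta_i=lh_q^J$ and $\sum_i\E\zeta_i^2\le cl$, where $c$ depends only on $\dim\kr$. Chebyshev's inequality gives (\ref{eq:typical}).

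Permuting the positions of all codewords preserves their distribution and conjugates the projectors by the same permutation. So if $\Theta\ge0$ is an operator built from these projectors, $\E\tr\Theta\,W_{s^l}(\ba,\bb)$ depends only on the type of $s^l$. The type class of $q$ has probability at least $1/N$ under $q^{\otimes l}$. Therefore
\begin{equation}\label{eq:type}
\E\tr\Theta\,\omega\le N\,\E\tr\Theta\,\tau_q^{AB}(\ba,\bb).
\end{equation}

\emph{Tests.} Put $G_q(\ba,\bb)=\Pi_q^\emptyset\Pi_q^A\Pi_q^{AB}\Pi_q^A\Pi_q^\emptyset$. We have $\Pi_q^{AB}\le2^{l(h_q^{AB}+\delta)}\tau_q^{AB}$, and $\Pi_q^J\tau_q^J\Pi_q^J$ is bounded both by $\tau_q^J$ and by $2^{-l(h_q^J-\delta)}\eins$. Together with $\E_\bb\tau_q^{AB}=\tau_q^A$, $\E_\ba\tau_q^A=\tau_q^\emptyset$ and the hypothesis, this gives
\begin{equation}\label{eq:G}
\tr G_q\le2^{l(h_q^{AB}+\delta)},\quad\E_\bb G_q\le2^{-l(R_2-2\delta)}\eins,\quad\E_{\ba,\bb}G_q\le2^{-l(R_1+R_2-2\delta)}\eins .
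\end{equation}
By (\ref{eq:gao}) and (\ref{eq:typical}), $\E\tr(\eins-G_q)\omega=o(1)$.

For real $t$, let $F_t$ be the sum of the $G_{q'}$ with $h_{q'}^{AB}\le t$. Let $\Lambda_t$ project onto the eigenvectors of $F_t$ with eigenvalues at least $1/l$, so that $\Lambda_t\le lF_t$. If $h_q^{AB}\le t$, then $G_q^2\le F_t$, and hence $\|G_q(\eins-\Lambda_t)\|\le l^{-1/2}$. Inserting $\eins=G_q+(\eins-G_q)$ and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:accept}
\tr(\eins-\Lambda_t)\omega\le l^{-1/2}+\sqrt{\tr(\eins-G_q)\omega}.
\end{equation}

\emph{The decoder.} Put $\Delta=\eps/2$. The receiver draws $\theta$ uniformly from $[0,\Delta)$ and sets $t_j=\theta+j\Delta$ for $0\le j\le\lceil\Delta^{-1}\log\dim\kr\rceil$. The number of these thresholds does not depend on $l$. For $j=0,1,\dots$ he runs through all message pairs $m'$ in a fixed order and measures the projector $\Lambda_{t_j}(m')$ belonging to their codewords. He outputs the first pair that is accepted.

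\emph{The error.} Let the pair $m$ be sent, with codewords $\ba,\bb$, and put $h=h_q^{AB}$. Let $j^*$ be the first index with $t_{j^*}\ge h$. Then $t_{j^*}<h+\Delta$. Except with probability $3\delta/\Delta$, we also have $t_j\le h-3\delta$ for all $j<j^*$. Fix such a $\theta$ and put $\omega'=\Pi_q^B\omega\Pi_q^B$. By (\ref{eq:gentle}) and (\ref{eq:typical}), $\E\|\omega-\omega'\|_1=o(1)$. By (\ref{eq:gao}), the expected error is then at most
\[
o(1)+4\,\E\Bigl[\tr(\eins-\Lambda_{t_{j^*}}(m))\omega'+\sum_{j<j^*}\tr\Lambda_{t_j}(m)\omega'+\sum_{j\le j^*}\sum_{m'\ne m}\tr\Lambda_{t_j}(m')\omega'\Bigr].
\]
The first term in the bracket has expectation $o(1)$ by (\ref{eq:accept}).

In the second term we may replace $\omega'$ by $\Pi_q^{AB}\omega\Pi_q^{AB}$ at a cost of $o(1)$. For $j<j^*$ we have $\tr\Lambda_{t_j}\le lN2^{l(h-2\delta)}$. By (\ref{eq:type}), each summand then has expectation at most $lN^22^{-l\delta}=o(1)$.

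In the third term we use $\Lambda_{t_j}\le lF_{t_j}$. It remains to bound the sum of $\E\tr G_{q'}(m')\omega'$ over $m'\neq m$, for a type $q'$ with $h_{q'}^{AB}\le h+\Delta$. Note that $M_i-1\le2^{l(R_i-\eps)}$, and that wrong codewords are independent of $\omega'$. By (\ref{eq:G}), the pairs in which only the second message is wrong contribute at most $2^{-l(\eps-2\delta)}$. The same holds for the pairs in which both are wrong. If only the first is wrong, with codeword $\ba'$, then (\ref{eq:type}) and averaging over $\ba$ give
\begin{align*}
\E\tr G_{q'}(\ba',\bb)\omega'&\le N\,\E\tr G_{q'}(\ba',\bb)\,\Pi_q^B\tau_q^B\Pi_q^B\\
&\le N2^{l(h+\Delta+\delta)}2^{-l(h_q^B-\delta)}\le N2^{-l(R_1-\Delta-2\delta)}.
\end{align*}
These pairs contribute at most $N2^{-l(\eps/2-2\delta)}$. So the third term is exponentially small, and the expected error is $o(1)$.

\emph{Short keys.} We use Ahlswede's elimination argument \cite{elimination,jahn}. Draw $l^2$ independent codebooks for each sender, indexed by the integers modulo $l^2$. Fix $s^l$ and a shift $e$. The errors of the $l^2$ pairs of codebooks with indices $(i,i+e)$ are independent and lie in $[0,1]$. By Hoeffding's inequality, their average exceeds its mean by $l^{-1/4}$ with probability at most $\exp(-2l^{3/2})$. There are only $l^2|\bS|^l$ choices of $(e,s^l)$. So for large $l$ some realization has average error $o(1)$ for all of them. Averaging over $e$ gives the error for two independent uniform keys.
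\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:region}]
\emph{Converse.} Consider a code with error $\eps$ that uses any number $n$ of samples. Give $T=(X^n,Y^n)$ to the receiver, who can then generate $Z^n$ himself. Given $T$, the message and word $(\mathsf M_1,A^l)$ of the first sender are independent of $(\mathsf M_2,B^l)$. The distributions of $A_i$ given $X^n$ and of $B_i$ given $Y^n$ define a strategy $\sigma_i$ with $\nu=p^{\otimes n}$.

Let the jammer draw the states independently, the $i$-th one from a minimizer in $I_1(\sigma_i)$. The error is still at most $\eps$. Fano's inequality, Holevo's bound and subadditivity give
\[
(1-\eps)\log M_1-1\le I(\mathsf M_1;O^l|T)\le I(A^l;O^l|B^lT)\le\sum_iI(A_i;O_i|B_iT)=\sum_iI_1(\sigma_i).
\]
The minimizers in $I_2(\sigma_i)$ and $I_3(\sigma_i)$ give the corresponding bounds on $\log M_2$ and $\log M_1M_2$. So every achievable pair lies in $\Reg(\W,p)$. For random codes the same argument applies with $T=(\Gamma_1,\Gamma_2)$, whose distribution is diagonal.

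\emph{An auxiliary channel.} Let $(R_1,R_2)$ satisfy (\ref{eq:region}). Draw $(U_j,V_j)\sim\nu_j$ independently for $j\in[m]$. Let $U$ and $V$ be the resulting tuples, let $\nu$ be their joint distribution, and put $T=(U,V)$. The senders can produce $T$ from some number $n$ of samples. Let $L\ge(n+1)r$ be a multiple of $m$. Assign an index $j(i)\in[m]$ to each $i\in[L]$, using every index equally often.

As in \cite{ac97,bn}, we take functions as inputs. For $f:\bU\to\mathbf A^L$ and $g:\bV\to\mathbf B^L$ put
\[
\widetilde W_{s^L}(f,g)=\sum_{u,v}\nu(u,v)\,W_{s^L}(f(u),g(v)).
\]
This is a two-sender AVcqC with state set $\bS^L$. The senders realize one use of it with $L$ uses of $\W$ and $n$ fresh samples. At least one sample per use is left over.

Choose $f$ and $g$ at random, with independent entries $f(u)_i\sim P_{j(i)}(\cdot|u_{j(i)})$ and $g(v)_i\sim Q_{j(i)}(\cdot|v_{j(i)})$. Put $A^L=f(U)$ and $B^L=g(V)$. For every $q\in\fP(\bS^L)$,
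\begin{align}
I(f;O^L|g)&\ge I(f;O^L|gT)-H(T)=I(A^L;O^L|B^LT)-H(T)\notag\\
&\ge\sum_{i=1}^LI(A_i;O_i|B_iT)-H(T)\ge LR_1-H(T).\label{eq:super}
\end{align}
The first step uses (\ref{eq:classical}). The equality holds because, given $T$, the unused entries of $f$ and $g$ are independent of everything else. The next step uses that all $A_i$ and $B_i$ are independent given $T$, and that $H(A^L|O^LB^LT)\le\sum_iH(A_i|O_iB_iT)$. Finally, the $i$-th summand is evaluated at the $i$-th marginal of $q$, so it is at least $I_1(\sigma_{j(i)})$. In the same way,
\[
I(g;O^L|f)\ge LR_2-H(T),\qquad I(fg;O^L)\ge L(R_1+R_2)-H(T).
\]
Thus Lemma \ref{lem:keys} applies to the auxiliary channel with the rates $\max\{LR_i-H(T),0\}$. As $L\to\infty$, the rates per use of $\W$ tend to $(R_1,R_2)$.

\emph{Supplying the keys.} A random code can take $T$ and the keys from its resource. This proves the formula for $\overline C_\rand(\W)$.

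Suppose next that $\overline C(\W,r,(X,Y,Z))$ has an interior point. For a code of length $l$ on the auxiliary channel, the senders draw the two keys locally. They transmit them with a correlated code in $O(\log l)$ further uses of $\W$, with vanishing error. The total error is at most the sum of the two errors. Hence $(R_1,R_2)\in\overline C(\W,r,(X,Y,Z))$.

Finally, let the source be admissible. Some $\sigma_j$ has $I_1(\sigma_j)\ge R_1$. Replace $V$ by $(V,B)$ in this strategy. This leaves $I_1$ unchanged and makes $B$ a function of the second sender's variable. Build the auxiliary channel from this strategy alone. Then $g$ is deterministic, and $\widetilde W(\cdot,g)$ is a single-sender AVcqC. By (\ref{eq:super}) and Fact \ref{fact:cq}, applied with the leftover samples, $(R_1,0)$ belongs to the capacity region. So does $(0,R_2)$. If one of the two rates is zero, we are done. Otherwise time sharing gives an interior point, and the preceding paragraph applies.
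\end{proof}

\section{Comparison of Sources}\label{sec:order}

For a gate $w$ on $\bU\times\bV$ put
\[
\val(w,p)=\sup_{\nu\in\Sim(p)\cap\fP(\bU\times\bV)}\ \min_{s\in\bS}\ \sum_{u,v}\nu(u,v)w_s(u,v).
\]

\begin{lemma}\label{lem:gate}
The largest first coordinate of a point of $\Reg(\W^{w,d},p)$ lies between $\val(w,p)\log d$ and $\val(w,p)\log d+1$. The same holds for $\Reg_\rand(\W^{w,d})$, with the supremum taken over all $\nu\in\fP(\bU\times\bV)$.
\end{lemma}

\begin{proof}
For the lower bound, use controls with distribution $\nu$ and uniform letters in $[d]$. Then $I(A;O|BT)$ is $\log d$ times the probability of delivery.

For the upper bound, take any strategy allowed in the definition of $\Reg(\W^{w,d},p)$. The controls are produced locally, so their distribution lies in $\Sim(p)$. Hence some state $s$ makes the probability of delivery at most $\val(w,p)$. For this state,
\[
I(A;O|BT)\le H(O|B)\le1+\val(w,p)\log d .
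\]
With diagonal strategies the controls can have any joint distribution, and the same two arguments apply.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}]
If $p'\in\overline{\Sim}(p)$, then $p'^{\otimes n}\in\overline{\Sim}(p)$ for all $n$. Hence $\Sim(p')\subset\overline{\Sim}(p)$, and the second statement follows. The second statement implies the third.

Assume the third. We choose a gate with which the jammer forces the controls to have distribution $p'$. Let $\bS$ be the support of $p'$, let $c=\min_{s\in\bS}p'(s)$, and put
\[
w_s(u,v)=\begin{cases}c/p'(s)&\text{if }(u,v)=s,\\0&\text{otherwise.}\end{cases}
\]
Taking $\nu=p'$ shows that $\val(w,p')\ge c$. Lemma \ref{lem:gate} gives $c\log d\le\val(w,p)\log d+1$ for every $d$, so $\val(w,p)\ge c$. Thus for every $\eps>0$ there is $\nu\in\Sim(p)$ with $\nu\ge(1-\eps)p'$ pointwise. It satisfies $\|\nu-p'\|_1\le2\eps$.
\end{proof}

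\section{The Worst-Case Price of Imperfect Correlation}\label{sec:price}

We first collect the facts about $\kappa$. As explained in the introduction, they belong to the theory developed in \cite{ag,nair,bm,bgi,yac}. We prove them in the form we need.

\begin{lemma}\label{lem:hyper}
Let $\alpha,\beta$ attain $\kappa=\kappa(p)$.
\begin{enumerate}
\item Every $\nu\in\Sim(p)$ satisfies $\nu(u,v)\le\nu_U(u)^\alpha\nu_V(v)^\beta$ for all $u,v$.
\item $K^{-\kappa-o(1)}\le\gamma_K(p)\le K^{-\kappa}$.
\item $\kappa=1$ if $p$ is decomposable, and $\kappa>1$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Inequality (\ref{eq:ribbon}) passes from $p$ to $p^{\otimes n}$. To see this, expand $D(\mu\|p^{\otimes n})$ by the chain rule and apply (\ref{eq:ribbon}) to each conditional distribution. Then use convexity to drop $Y^{i-1}$ from the conditioning of $X_i$, and $X^{i-1}$ from that of $Y_i$.

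Put $f=\PP(U=u|X^n)$ and $g=\PP(V=v|Y^n)$. We may assume that $\E fg=\nu(u,v)>0$. Let $\mu=fg\,p^{\otimes n}/\E fg$. Then
\begin{align*}
D(\mu\|p^{\otimes n})&=\E_\mu\log f+\E_\mu\log g-\log\E fg,\\
D(\mu_{X^n}\|p_X^{\otimes n})&\ge\E_\mu\log f-\log\E f,
\end{align*}
and the analogous inequality holds for $g$. Insert these into (\ref{eq:ribbon}). Since $\log f,\log g\le0$ and $\alpha,\beta\le1$, we get $\log\E fg\le\alpha\log\E f+\beta\log\E g$.

2. By the first part, $\min_s\nu(s,s)\le\prod_s(\nu_U(s)^\alpha\nu_V(s)^\beta)^{1/K}\le K^{-\kappa}$.

For the lower bound fix $\eps>0$. By compactness, finitely many distributions $\mu_j$ in (\ref{eq:ribbon}) already force $\alpha+\beta\le\kappa+\eps$ on $[0,1]^2$. Linear programming duality gives $c_j,a,b\ge0$ with
\begin{gather*}
a+\sum_jc_jD(\mu_{j,X}\|p_X)\ge1,\qquad b+\sum_jc_jD(\mu_{j,Y}\|p_Y)\ge1,\\
a+b+\sum_jc_jD(\mu_j\|p)\le\kappa+\eps .
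\end{gather*}
Put $t=(1+\eps)\log K$. For each $j$ with $c_j>0$, take a group of $\lceil c_jt\rceil$ samples and a joint type $\tilde\mu_j\ll p$ of that length, with $\tilde\mu_j\to\mu_j$ as $K\to\infty$.

Let $E$ be the event that the $X$-letters of every group $j$ have type $\tilde\mu_{j,X}$ and that a local coin of bias $2^{-at}$ shows heads. Define $F$ in the same way from the $Y$-letters and a coin of bias $2^{-bt}$. The standard bounds on the probability of a type class give
\[
\PP(E),\ \PP(F)\le2^{-t(1-o(1))},\qquad\PP(E\cap F)\ge2^{-t(\kappa+\eps+o(1))}.
\]
For large $K$, the first two probabilities are at most $1/(4K)$.

Perform this experiment $K$ times independently. Let $U$ be the first trial in which $E$ occurs, and $V$ the first in which $F$ occurs, with the value $K$ if there is none. Then $\PP(U=V=s)\ge\frac12\PP(E\cap F)$ for every $s\in[K]$. Since $\eps$ was arbitrary, the claim follows.

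3. By data processing, $\alpha=\beta=1/2$ satisfies (\ref{eq:ribbon}), so $\kappa\ge1$. If $p$ is decomposable, let $\mu$ be $p$ conditioned on one connected component. The three divergences are then equal and positive, so $\kappa=1$.

Let $p$ be indecomposable. For $\mu\ne p$ consider the ratio
\[
\bigl(D(\mu_X\|p_X)+D(\mu_Y\|p_Y)\bigr)\big/D(\mu\|p)\le2 .
\]
Equality would make $\mu/p$ a function of $x$ and also of $y$, hence constant. So the ratio is less than $2$. For $\mu=(1+\phi)p$ tending to $p$, it equals
\[
\bigl(\|\E[\phi|X]\|_2^2+\|\E[\phi|Y]\|_2^2\bigr)\big/\|\phi\|_2^2+o(1).
\]
For the same reason, this quotient is less than $2$ on the compact unit sphere of functions with mean zero. By continuity and compactness the ratio is therefore bounded by some $c\in[1,2)$. Then $\alpha=\beta=1/c$ satisfies (\ref{eq:ribbon}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:price}]
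For the upper bound take $\bU=\bV=\bS=[K]$, with $w_s(u,v)=1$ if $u=v=s$ and $w_s(u,v)=0$ otherwise. Then $\val(w,p)=\gamma_K(p)$, whereas the uniform diagonal distribution has value $1/K$. By Lemma \ref{lem:gate},
\[
\lambda_K(p)K^{-1}\log d\le\gamma_K(p)\log d+1 .
\]
Letting $d\to\infty$ gives $\lambda_K(p)\le K\gamma_K(p)$.

For the lower bound we show that, for one sender's rate, $K$ values of the common randomness suffice, whatever the alphabets are. Let $|\bS|\le K$, and let $(R_1,R_2)$ satisfy (\ref{eq:region}) with diagonal strategies. One of them, say $(\nu,P,Q)$, has $I_1\ge R_1$. For each value $t$ of its common variable put
\[
\varphi_t(q)=I(A;O|B,\,U=V=t),\qquad q\in\fP(\bS).
\]
These functions are nonnegative and continuous. They are convex, by joint convexity of the relative entropy.

The convex sets $\{q:\varphi_t(q)<R_1\}$ have empty intersection and lie in an affine space of dimension at most $K-1$. By Helly's theorem, some subfamily with at most $K$ members has empty intersection. The maximum of the corresponding $\varphi_t$ is at least $R_1$ everywhere. By the minimax theorem there is a distribution $\pi$ on these values of $t$ with $\sum_t\pi(t)\varphi_t(q)\ge R_1$ for all $q$.

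List each $t$ exactly $\lceil K\pi(t)\rceil$ times, and pad the list arbitrarily to $t_1,\dots,t_{2K}$. Then $\sum_j\varphi_{t_j}(q)\ge KR_1$ for all $q$. Now let $\nu'\in\Sim(p)$ be a distribution on $[2K]\times[2K]$, and let the senders use $P(\cdot|t_u)$ and $Q(\cdot|t_v)$. The terms with $u\ne v$ are nonnegative, so this strategy satisfies
\[
I(A;O|BT)\ge\sum_j\nu'(j,j)\varphi_{t_j}(q)\ge KR_1\min_j\nu'(j,j)\qquad\text{for all }q.
\]
Since $I_3\ge I_1$ for every strategy, $(K\gamma_{2K}(p)R_1,0)\in\Reg(\W,p)$. The same holds for $(0,K\gamma_{2K}(p)R_2)$. Convexity gives $\lambda_K(p)\ge\frac12K\gamma_{2K}(p)$. Appending an independent uniform bit to each of $U$ and $V$ shows that $\gamma_{2K}(p)\ge\gamma_K(p)/4$.

The remaining assertions follow from Lemma \ref{lem:hyper}.
\end{proof}

\section{Impact of Correlation on Entanglement Transmission with Two Senders}\label{sec:entanglement}

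The first lemma lets us design codes as if the receiver knew the senders' variables.

\begin{lemma}\label{lem:direct}
Let $\nu\in\fP(\bU\times\bV)$, $\cP_u\in\mathcal C(\cc^k,\hr_1^{\otimes l})$ and $\xi_v\in\mathcal S(\hr_2^{\otimes l})$ satisfy
\[
\sum_{u,v}\nu(u,v)\,I_c\bigl(\cn_q(\cP_u(\cdot)\otimes\xi_v)\bigr)\ge c\qquad\text{for all }q\in\fP(\bS^l).
\]
Then $\A_\rand(\fri)\ge c/l$. If $\nu\in\overline{\Sim}(p)$ and $I(X;Z)>0$, then also $\A(\fri,r,(X,Y,Z))\ge c/l$ for every $r$.
\end{lemma}

\begin{proof}
The first claim follows from the second by taking $X=Y=Z$ to be a uniform bit. For the second, the sum is linear in $\nu$ with bounded coefficients. So we may assume that $T=(U,V)\sim\nu$ is produced exactly from $n$ samples.

Keep $T$ fixed for $m$ blocks, where $lm\ge(n+1)r$. This realizes the single-sender AVQC
\[
\mathcal M_{s^{lm}}=\sum_{u,v}\nu(u,v)\,\cn_{s^{lm}}\bigl(\cP_u^{\otimes m}(\cdot)\otimes\xi_v^{\otimes m}\bigr),
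\]
with at least one sample left over per use. Let $R_i$ and $O_i$ be the reference and the output of block $i$. For every $q\in\fP(\bS^{lm})$, inequality (\ref{eq:classical}) and strong subadditivity give
\[
I_c(\mathcal M_q)\ge-H(R^m|O^mT)-H(T)\ge-\sum_{i=1}^mH(R_i|O_iT)-H(T)\ge mc-H(T).
\]
Apply Fact \ref{fact:q}, divide by $lm$, and let $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:survives}]
1. By (\ref{eq:fano}), a random code of dimension $k$ and fidelity $F$ satisfies the hypothesis of Lemma \ref{lem:direct} with $c=(2F-1)\log k-1$ and a diagonal $\nu$. This $\nu$ lies in $\overline{\Sim}(p)$. Now let $l\to\infty$ along codes whose fidelity tends to one.

2. Fix a random code with $k\ge8$ and fidelity at least $0.9$. Let $l$ be its length and $\pi\in\fP([N])$ the distribution of its key. The senders cannot agree on a key, but the first sender can occasionally be almost sure which key the second one holds.

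Since $I(X;Y)>0$, there is a letter $x_0$ with $p(\cdot|x_0)\ne p_Y$. Put $\eta=1/(20N)$. For large $n$ there is a set $\mathbf F$ of sequences with
\[
\PP(Y^n\in\mathbf F)\le\eta,\qquad\PP\bigl(Y^n\in\mathbf F\,\big|\,X^n=(x_0,\dots,x_0)\bigr)\ge1-\eta .
\]
Take $N$ groups of $n$ samples. The first sender draws $J\sim\pi$. She sets $U=J$ if her $J$-th group is $(x_0,\dots,x_0)$, and $U=0$ otherwise. The second sender lets $V$ be the index of his first group in $\mathbf F$, with $V=1$ if there is none. The event $U\ne0$ has positive probability. Conditioned on it, $U$ has distribution $\pi$, and $V\ne U$ has probability at most $N\eta=0.05$.

Use $m$ blocks of length $l$, with independent copies $(U_i,V_i)$. Choose $m$ so that some $U_i$ is nonzero with probability at least $0.9$. The second sender puts $\xi_{V_i}$ into block $i$. The first sender encodes with $\cP_{U_i}$ into the first block with $U_i\ne0$, if there is one, and puts fixed states into all other blocks. A receiver who knew the $U_i$ could apply $\mathcal R_{U_i}$ to that block. For every state sequence his mean fidelity would be at least $0.9\cdot(0.9-0.05)>3/4$. By (\ref{eq:fano}), Lemma \ref{lem:direct} applies with block length $lm$ and $c=\frac12\log k-1>0$.
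\end{proof}

For the upper bounds we adapt the no-cloning argument for erasure channels \cite{bds}. It is not enough to look at the erasure probability of each position, because the second sender can correlate the erasures across the block. We use a coupling instead.

Consider a code for $\fri^{w,d}$ of length $l$, dimension $k$ and fidelity $F$ that uses $n\ge0$ samples. Feed it half of a maximally entangled state. Let $U^l$ and $V^l$ be the measured controls, and put $\Omega=(X^n,U^l)$. Let the jammer draw $S^l$ independently of the source and of the senders' systems. Let $E\subset[l]$ be the set of positions that are delivered.

\begin{lemma}\label{lem:coupling}
Let $E'$ be a random subset of $[l]$, on an extended probability space, such that $(\Omega,E')$ has the same distribution as $(\Omega,E)$. Then
\[
(2F-1)\log k-1\le\E|E\cap E'|\,\log d .
\]
\end{lemma}

\begin{proof}
Condition on all samples and on $U^l$, $V^l$, $S^l$ and $E$. The state of the reference $R$ and the $l$ input systems $\cc^d$ then depends only on $\Omega$. All entropies below refer to this state, and a set of positions stands for the corresponding systems. Applying (\ref{eq:fano}) conditionally and averaging, we obtain
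\[
(2F-1)\log k-1\le-\E H(R|E)=-\tfrac12\E\bigl[H(R|E)+H(R|E')\bigr].
\]
Weak monotonicity gives $H(R|E)+H(R|E'\setminus E)\ge0$. Moreover,
\[
H(R|E'\setminus E)-H(R|E')=I(R;E\cap E'\,|\,E'\setminus E)\le2|E\cap E'|\log d .
\]
Together these prove the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:examples}]
The support of $\hat p$ contains every pair $(y,y)$, and every pair of letters with a common neighbour in the graph of $p$. So $\hat p$ is indecomposable, and $\hat\kappa=\kappa(\hat p)>1$ by Lemma \ref{lem:hyper}.

We use the channels $\fri^{w,d}$ for two gates. Both have $w_s(u,v)=0$ whenever $u\ne v$.
\begin{itemize}
\item In the first, $\bU=\bV=[N]$, and $\bS$ consists of the subsets of $[N]$ of size $L\ge1$. We put $w_s(u,u)=0$ for $u\in s$, and $w_s(u,u)=1$ otherwise.
\item In the second, $\bU=\bV=\bS=[K]$. We put $w_s(u,u)=1$ for $u=s$, and $w_s(u,u)=1/2$ otherwise.
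\end{itemize}

\emph{Random codes.} An erasure channel that delivers with probability $t$ has $I_c=(2t-1)\log d$. Let the controls be equal and uniform. For every state, the mean probability of delivery is $1-L/N$ for the first gate and $\frac12+\frac1{2K}$ for the second. Lemma \ref{lem:direct} with $l=1$ gives
\begin{equation}\label{eq:lower}
\A_\rand\ge(1-2L/N)\log d\qquad\text{and}\qquad\A_\rand\ge K^{-1}\log d,
\end{equation}
respectively.

\emph{The coupling.} Let $V'^l$ be a copy of $V^l$ with the same conditional distribution given $X^n$, such that $U^l$, $V^l$ and $V'^l$ are conditionally independent given $X^n$. Let $\zeta_1,\dots,\zeta_l$ be further independent variables, uniform on $[0,1]$. For state sequences $S^l$ and $S'^l$, to be chosen below, put
\[
E=\{i:\zeta_i<w_{S_i}(U_i,V_i)\},\qquad E'=\{i:1-\zeta_i<w_{S'_i}(U_i,V'_i)\}.
\]
Then $E$ is a realization of the delivered set. A position $i$ can lie in $E\cap E'$ only if
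\begin{equation}\label{eq:overlap}
w_{S_i}(U_i,V_i)+w_{S'_i}(U_i,V'_i)>1,
\end{equation}
and this forces $U_i=V_i=V'_i$.

\emph{Deterministic codes.} Here $n=0$, so the jammer can draw $V'^l$ himself. For either gate there is a map $\phi:\bV\to\bS$ with $w_{\phi(v)}(v,v)\le1/2$ for all $v$. Put $S_i=\phi(V'_i)$ and $S'_i=\phi(V_i)$. Exchanging $V^l$ with $V'^l$, and $\zeta_i$ with $1-\zeta_i$, shows that $(\Omega,E')$ and $(\Omega,E)$ have the same distribution. Condition (\ref{eq:overlap}) never holds. By Lemma \ref{lem:coupling}, $(2F-1)\log k\le1$. Hence $\A_{\det}=0$ for both gates.

\emph{Correlated codes.} Let $\pi_i$ be the distribution of $V_i$. The distribution of $(V_i,V'_i)$ lies in $\Sim(\hat p)$, and both of its marginals equal $\pi_i$. By Lemma \ref{lem:hyper},
\[
\PP(V_i=V'_i=v)\le\pi_i(v)^{\hat\kappa}.
\]
We take $S^l=S'^l$ to be a fixed sequence $s^l$. Then $(\Omega,E')$ and $(\Omega,E)$ again have the same distribution.

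For the first gate, let $s_i$ consist of $L$ most likely values of $V_i$. Every other value has probability at most $1/L$. Therefore
\[
\PP(i\in E\cap E')\le\sum_{v\notin s_i}\pi_i(v)^{\hat\kappa}\le L^{1-\hat\kappa}.
\]
For the second gate, let $s_i$ be a least likely value of $V_i$. Then (\ref{eq:overlap}) requires $V_i=V'_i=s_i$, so $\PP(i\in E\cap E')\le K^{-\hat\kappa}$.

By Lemma \ref{lem:coupling}, the correlated capacities are at most $L^{1-\hat\kappa}\log d$ and $K^{-\hat\kappa}\log d$, respectively, for any $Z$ and any number of samples. Together with (\ref{eq:lower}), the second gate proves the second part. For the first part take the first gate with $d=2$. Choose $L$ with $L^{1-\hat\kappa}\le\eps$, and then $N\ge\max\{L,2L/\eps\}$.
\end{proof}

\medskip
\noindent\emph{Final Remarks.} The region $\Reg(\W,p)$ involves only one use of the channel, but arbitrarily many samples of the source. By Theorem \ref{thm:order}, knowing it for all channels is the same as knowing $\overline{\Sim}(p)$. For entanglement transmission we have not found the exact worst-case loss: we do not know whether the exponent $1-\kappa(\hat p)$ can be lowered by other channels with $K$ states. Our results concern classical sources only, and Theorem \ref{thm:examples} says nothing about the single-sender conjecture of \cite{abbn}.

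\end{document}
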